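# The Undiscounted Value of a Crowd and the Price of Batching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In batched bandits with crowd externalities (Laroche et al., 2021), the arms given to one batch of subjects determine the size of the next batch, up to a capacity $N$. The model is discounted to keep returns finite. However, a capped crowd whose members may leave dies out almost surely, so one may ask what it is worth without a discount. We show that a sustainable crowd is worth $e^{\Lambda N+o(N)}$, where $\Lambda$ solves a linear program. For generic instances, we determine the value up to a factor $1+o(1)$. There are three regimes, and in the richest one the value is of order $e^{\Lambda N-\kappa\sqrt N}$. Unless the safest arm is profitable, the optimal policy earns only a bounded mean reward per batch, although order $N$ is available. Batching then costs an exponential factor, and a constant number of updates within each batch recovers the best exponent. Finally, we give a learning algorithm that attains the value from a large initial crowd without a horizon.

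## 1 Introduction

This paper asks how much can be earned from a crowd over its whole life, in the model of Laroche, Safsafi, Féraud and Broutin (2021). We illustrate the question by attaching numbers to their motivating application.

**Example 1 (Service with advertisement).** Each user is replaced the next day by two users or by none, up to a capacity $N$ divisible by 3.

- Arm 1 (advertisement) has reward $2$ and produces two users with probability $1/3$.
- Arm 2 (no advertisement) has reward $-1$ and produces two users with probability $2/3$.

On expectation, advertising to half of a full crowd keeps it full and earns $N/2$ per day. We will see that a policy earning at this rate collects an exponentially small fraction of what the crowd is worth. It is asymptotically optimal to earn just $6$ per day, for a total of $\frac83(16/3)^{N/3}$, where $(16/3)^{1/3}\approx1.747$. One more policy update per day raises the total to $2^{N-o(N)}$.

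**Assumption 1 (Sustainable but mortal crowd).**

- A1(i) Pulls are independent, with bounded rewards and growths in $\{0,\dots,G\}$.
- A1(ii) Under every arm, the growth is $0$ with positive probability.
- A1(iii) Some mixture $a^\circ$ of arms has positive mean reward and mean growth larger than 1.

A1(iii) is the sustainable Case (c) of Laroche et al., with at least one arm of mean growth above 1.

Laroche et al. approximate their Populated MDP (PMDP) by a deterministic Reduced On-expectation MDP (ROeMDP). For discount $\gamma$ and crowd $x$, their relative error bound is of order $\sqrt{\ln x/x}\,/(1-\gamma)$, which says nothing as $\gamma\to1$. They also report empirical evidence that one should keep some distance from the capacity. With a single arm, the crowd is a censored Galton–Watson process. Its mean lifetime from $N$ is asymptotic to $q^{-N}$, where $q$ is the extinction probability (Topchii, 2009; Couronné and Gerin, 2014). Maximizing the yield before extinction was studied for harvested diffusions by Lande, Engen and Sæther (1995). In survival bandits (Riou et al., 2022), reward and survival are governed by the same quantity, whereas here they conflict. In ordinary batched bandits, order $\ln\ln T$ updates recover the minimax rate over horizon $T$ (Perchet et al., 2016; Gao et al., 2019). To our knowledge, the undiscounted value of the PMDP has not been determined before.

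We borrow three classical tools: the martingale $q^X$ (Athreya and Ney, 1972), occupation measures (Manne, 1960), and the newsvendor quantile (Arrow et al., 1951).

Section 2 states the problem and introduces a linear program. Section 3 gives the exponent of the value (Theorem 1), its exact asymptotics (Theorem 2), and the price of batching (Theorem 3). Section 4 treats unknown arms (Theorem 4). Section 5 evaluates two instances, and Section 6 concludes. The remaining proofs are in Appendix B.

## 2 Problem formalization

### 2.1 Problem statement

Arm $k\in[K]$ has mean reward $r_k$. Its growth has generating function $f_k$, mean $g_k$, variance $v_k$ and third central moment $\chi_k$. Facing a crowd $X\in[N]$, the agent chooses pull counts $n\in\mathbb N^K$ with $|n|:=\sum_kn_k=X$. If $S$ is the total growth, the next crowd is $Y=\min(S,N)$. This is the PMDP.

To measure the cost of batching, we also allow each batch to be served in $B$ *waves* $n^1,\dots,n^B$, with $\sum_jn^j=n$. Each wave is chosen after observing the earlier ones. The PMDP is the case $B=1$.

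Let $p=\min_kf_k(0)$. Every batch is the last one with probability at least $p^N$. The *lifetime* $\tau$, defined as the expected number of non-empty batches, is therefore at most $p^{-N}$.

**Problem 1.** Let $V$ be the expected undiscounted total reward from an initial crowd $x_0$. Determine its supremum $V_B^*(x_0)$ over all policies with $B$ waves.

*Notations.* We write $V^*=V_1^*$ and call $m=V/\tau$ the *margin* of a policy. Scalars in dot products stand for constant vectors. Constants $C$ depend only on the arms and on $B$. Limits are taken as $N\to\infty$, with $x_0\in[N]$ depending arbitrarily on $N$.

### 2.2 Model of the environment as a linear program

**Definition 1 (Safety).** Let $q_k$ be the smallest fixed point of $f_k$ in $[0,1]$. Set
$$q=\min_kq_k\in(0,1),\qquad \theta=-\ln q,\qquad c_k=-\ln f_k(q).$$
We call $c_k$ the *safety* of Arm $k$. The arm is *safe* if $q_k=q$.

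Since $f_k(s)>s$ on $[0,q_k)$, we have $0\le c_k\le\theta$, with $c_k=\theta$ exactly for safe arms. Safe arms satisfy $g_k>1$ and $f_k'(q)<1$.

**Definition 2 (Break-even program).** With $a$ ranging over mixtures of arms, let
$$\Lambda=\max\{a\cdot c:\ a\cdot r\ge0,\ a\cdot g\ge1\}.$$

We have $0<\Lambda\le\theta$. Fix an optimizer $a$ and optimal multipliers $\lambda,\mu\ge0$, so that
$$d_k:=\Lambda-c_k-\lambda r_k-\mu(g_k-1)\ge0\quad\text{for all }k.\tag{1}$$
Applying (1) to a safe arm shows that $\lambda=0$ forces $\mu=0$ and $\Lambda=\theta$. Also, $\Lambda<\theta$ exactly when all safe arms have negative reward.

**Definition 3 (Program with waves).** For $y=(y^1,\dots,y^B)\ge0$ and $\bar y=\sum_jy^j$, let
$$\mathcal L_j(y)=\theta\Big(|\bar y|+\sum_{i<j}y^i\cdot(g-1)\Big)-y^j\cdot(\theta-c),$$
$$\Lambda_B=\max\Big\{\min_j\mathcal L_j(y):\ |\bar y|=1,\ \bar y\cdot r\ge0,\ \bar y\cdot g\ge1\Big\}.$$

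Then $\Lambda=\Lambda_1\le\Lambda_B\le\theta$. By duality and homogeneity, there are $\lambda_B,\mu_B\ge0$, with $(\lambda_1,\mu_1)=(\lambda,\mu)$, such that
$$\min_j\mathcal L_j(y)+\lambda_B\,\bar y\cdot r+\mu_B\,\bar y\cdot(g-1)\le\Lambda_B|\bar y|\quad\text{for all }y\ge0.\tag{2}$$

## 3 Analysis

### 3.1 Lifetime properties

For a bounded quantity $F$ attached to a batch, let $\langle F\rangle$ be $\tau^{-1}$ times its expected sum over the non-empty batches. This is an average under a probability measure, and $m=\langle n\cdot r\rangle$. Inside the brackets, we may take conditional expectations given the start of any wave.

**Property 1 (Balance).** For every function $\varphi$,
$$\langle\varphi(Y)-\varphi(X)\rangle=\frac{\varphi(0)-\varphi(x_0)}{\tau}.$$

Let $Z_j$ be the number of subjects still unserved after wave $j$, plus the growth obtained so far in the batch. Thus $Z_0=X$ and $Z_B=S$. Given the start of wave $j$, the mean of $q^{Z_j}$ is $e^{-\ell_j}$, where
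$$\ell_j=\theta Z_{j-1}-n^j\cdot(\theta-c).$$
For $B=1$, this is $\ell_1=n\cdot c$. Define the *hazard* of a batch as
$$h=\sum_jh_j+(q^Y-q^S),\qquad h_j=e^{-\ell_j}-q^{Z_{j-1}}\ge0.$$
The term $h_j$ vanishes when wave $j$ uses only safe arms, and $0\le q^Y-q^S\le q^N$. Finally, define $L$ by $\tau=(1-q^{x_0})e^L$, so that
$$V=(1-q^{x_0})\,m\,e^L.\tag{3}$$

Property 2 says that all policies accumulate the same expected total hazard. Property 3 turns this into a price for the margin.

**Property 2 (Hazard).** Every policy satisfies $\langle h\rangle=e^{-L}$ and $\langle e^{-\ell_j}\rangle\le\langle q^Y\rangle\le CN/\tau$, with $C$ independent of $B$.

**Property 3 (Margin shortens life).** If $\tau\ge N$, then $\tau\le CNe^{\Lambda_BN-\lambda_Bm}$.

**Theorem 1 (Exponent of the value).** For every fixed $B$,
$$\ln V_B^*(x_0)=\Lambda_BN+O(\sqrt{N\ln N}).$$

In the ROeMDP, the optimal long-run reward per batch is proportional to $N$. If $B=1$ and all safe arms lose money, then $\lambda>0$. By Property 3 and Theorem 1, a policy whose margin is any fixed positive fraction of that rate has exponentially small $V/V^*$.

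### 3.2 Exact asymptotics of the PMDP value

Take $B=1$. We divide Case (c) as follows.

- **Case (c1).** The largest reward $r_{\rm safe}$ of a safe arm is positive.
- **Case (c2).** The support of $a$ is $\{k:d_k=0\}$ and consists of two arms with distinct rewards. Moreover, $\lambda>0$ and $a\cdot g>1$, so $\mu=0$.
- **Case (c3).** The support of $a$ is $\{k:d_k=0\}$ and consists of three arms, labelled $1,2,3$. Moreover, $\lambda,\mu>0$, the three vectors $(1,g_k,c_k)$ are linearly independent, and $(c_1-c_3)/(c_2-c_3)$ is irrational.

These are the generic cases. A non-degenerate optimal basis contains one, two or three arms. Since $\lambda=0$ forces $\mu=0$, it falls under (c1), (c2), or, apart from the irrationality condition, (c3). In the last two cases the arms of $a$ have unequal safeties, so $\Lambda<\theta$.

In Case (c3), let $\phi$ and $\Phi$ be the standard normal density and distribution function, and set
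$$w=\Lambda+\mu,\qquad \sigma^2=a\cdot v,\qquad z=\Phi^{-1}(\mu/w),\qquad \kappa=\sigma w\phi(z).$$
By (1), the three vectors $(r_k,g_k,c_k)$ are also independent. Let $a'$ be the vector supported on the three arms with $a'\cdot r=0$, $a'\cdot g=-z\sigma$ and $a'\cdot c=-\kappa$. Put
$$b=\kappa\Big(\frac{a'\cdot v}{2\sigma^2}+\frac{z\,a\cdot\chi}{6\sigma^3}\Big),\qquad A_N=\Lambda N-\kappa\sqrt N-b.$$

**Theorem 2 (Value of the crowd).** We have $V^*(x_0)\sim(1-q^{x_0})W_N$, where
$$W_N=\begin{cases}r_{\rm safe}\,N\,q^{-N}&\text{in Case (c1)},\\[2pt] \max_{|n|=N}\,(n\cdot r)\,e^{n\cdot c}=\Theta(e^{\Lambda N})&\text{in Case (c2)},\\[2pt] \lambda^{-1}\exp\big(\Lambda N-\kappa\sqrt N-b-1\big)&\text{in Case (c3)}.\end{cases}$$
Policies with $V\sim V^*$ have bounded margin in Case (c2). In Case (c3), they satisfy
$$m\to1/\lambda\qquad\text{and}\qquad\big\langle|n\cdot g-(N-z\sigma\sqrt N)|\big\rangle=o(\sqrt N).$$

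The last statement identifies the signed distance $z\sigma\sqrt N$ from the capacity at which a near-optimal policy must aim. We prove Case (c3) here, using Lemmas 1–3 of Appendix B. The two easier cases are proved there.

*Proof in Case (c3).* By (1),
$$\lambda n\cdot r+n\cdot c+n\cdot d=wX-\mu\,n\cdot g.$$
Property 1 gives $\langle X\rangle=\langle Y\rangle+x_0/\tau$. Moreover, $\mathbb E[wY-\mu S\mid n]=\Lambda N-J(n)$, where
$$J(n)=\mathbb E\big[\Lambda(N-S)^++\mu(S-N)^+\mid n\big].$$
Writing $u=n\cdot c-L$, we obtain for every policy
$$\lambda m+L+\underbrace{\langle u\rangle}_{\text{uneven safety}}+\underbrace{\langle n\cdot d\rangle}_{\text{wrong arms}}+\underbrace{\langle J(n)\rangle}_{\text{missed capacity}}=\Lambda N+\frac{wx_0}\tau.\tag{4}$$

Let $\sigma_n^2=n\cdot v$ and $t_n=(N-n\cdot g)/\sigma_n$. The function
$$F(t)=\int\big[\Lambda(t-y)^++\mu(y-t)^+\big]\phi(y)\,dy$$
has derivative $w\Phi-\mu$. It is therefore strictly convex, with minimum $F(z)=\kappa/\sigma$. Set $\rho(n)=\sigma_n(F(t_n)-F(z))$. If $\sigma_n=0$, then $S=0$ and we set $\rho(n)=\Lambda N$. By Lemma 3,
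$$J(n)=F(z)\sigma_n+\rho(n)+R(n),\tag{5}$$
where $R$ is uniformly bounded and tends to $\kappa z\,a\cdot\chi/(6\sigma^3)$ when $n/N\to a$ and $t_n\to z$.

We record two elementary estimates. Let $D_n=|N-n\cdot g-z\sigma_n|$. Since $F'$ and $F''$ are bounded and $F$ is convex with a unique minimum, for every $\eta>0$,
$$0\le\rho(n)\le C\min(D_n,D_n^2/\sigma_n),\qquad D_n\le\eta\sigma_n+C_\eta\,\rho(n).\tag{6}$$
Also, $|\sigma_n-\sigma\sqrt N|\le C\|n-Na\|/\sqrt N$, and hence
$$\sigma_n=\sigma\sqrt N+\frac{(n-Na)\cdot v}{2\sigma\sqrt N}+O\Big(\frac{\|n-Na\|^2}{N^{3/2}}\Big).\tag{7}$$

**(I) Centred policies.** Call a sequence of policies *centred* if $\tau/N\to\infty$, if $\langle\|n-Na\|^2\rangle=o(N^{3/2})$, and if
$$\langle|n\cdot g-N+z\sigma\sqrt N|\rangle,\qquad\langle n\cdot c\rangle-\Lambda N+\kappa\sqrt N,\qquad\langle n\cdot d\rangle$$
are all $o(\sqrt N)$.

For such policies, (5)–(7) give $\langle J\rangle=\kappa\sqrt N+o(\sqrt N)$, so (4) gives $\langle n\cdot r\rangle=o(\sqrt N)$. Arms outside the support of $a$ are pulled $o(\sqrt N)$ times on average. By the definition of $a'$, it follows that
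$$\langle n\rangle=Na+\sqrt N\,a'+o(\sqrt N).$$
Furthermore, $n/N\to a$ and $t_n\to z$ in probability under $\langle\cdot\rangle$. Equation (7) and bounded convergence yield $F(z)\langle\sigma_n\rangle+\langle R\rangle=\kappa\sqrt N+b+o(1)$. Thus (4) becomes
$$\lambda m+L+\langle u+n\cdot d+\rho\rangle=A_N+o(1).\tag{8}$$

**(II) Lower bound.** Let $H=[N-N^{3/5},N]$. Outside $H$, give everybody a safe arm. For $X\in H$, solve on the three arms the system
$$|n|=X,\qquad n\cdot g=N-z\sigma\sqrt N,\qquad n\cdot c=A_N-1.$$
The solution is $Na+O(N^{3/5})$. Round it to integers with the same sum, then add a vector $(i,i',-i-i')$ with integers $|i|,|i'|\le\ln N$. By irrationality, the resulting shifts of $n\cdot c$ become dense in every bounded interval. We can therefore arrange $n\cdot c=A_N-1+o(1)$ uniformly on $H$.

Since $\Lambda<\theta$, we have $h=(1+o(1))e^{1-A_N}$ on $H$, and $h\le q^N$ elsewhere. So $\tau$ is exponentially large. By Hoeffding's inequality, each batch in $H$ leaves $H$ with probability at most $e^{-N^{1/5}/C}$. Lemma 1 shows that a fraction $O(N^{-2})$ of the batches lie outside $H$. Property 2 then gives $L=A_N-1+o(1)$.

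On $H$, we have $u=o(1)$, $n\cdot d=0$ and $D_n=O(N^{1/10})$, so $\rho=o(1)$ by (6). The policies are centred, and (8) gives $\lambda m\to1$. By (3), $V\sim(1-q^{x_0})W_N$.

**(III) Upper bound.** Consider any policies with $m\ge-1$ and $L\ge A_N-2\ln N$. By (II) and the bound $m\le CN$, this includes all policies with $V\sim V^*$.

Set $Q=|u|+n\cdot d+\rho\in[0,CN]$. Lemma 2 gives $\langle u\rangle\ge\langle|u|\rangle-1-o(1)$, so (4) and (5) imply
$$L-\Lambda N+F(z)\langle\sigma_n\rangle+\langle Q\rangle\le C.\tag{9}$$
Hence $L-\Lambda N$ and $\langle Q\rangle$ are $O(\sqrt N)$. Together with (6), this gives the pointwise bound
$$|n\cdot g-N|+|n\cdot c-\Lambda N|+n\cdot d\le C(\sqrt N+Q).$$
For $i=1,2$, Property 1 with $\varphi(x)=(N-x)^i$ gives
$$\langle(N-X)^i\rangle\le\langle|N-S|^i\rangle\le C(N^{i/2}+\langle Q^i\rangle).$$
Since $d_k>0$ off the support and the three vectors $(1,g_k,c_k)$ are independent, we deduce
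$$\langle\|n-Na\|^i\rangle\le C(N^{i/2}+\langle Q^i\rangle).\tag{10}$$

Taking $i=1$ shows that $F(z)\langle\sigma_n\rangle=\kappa\sqrt N+O(1)$. Substituting this into (9) improves our estimates to $L=A_N+O(\ln N)$ and $\langle Q\rangle=O(\ln N)$. Now (10) with $i=2$ gives $\langle\|n-Na\|^2\rangle=O(N\ln N)$, and (6) with $\eta$ arbitrarily small gives $\langle D_n\rangle=o(\sqrt N)$. The policies are therefore centred.

Lemma 2 also gives $\langle u\rangle\ge-o(1)$, so (8) yields
$$\lambda m+L\le A_N+o(1).\tag{11}$$
For $m>0$, it follows from (3) that
$$V\le(1+o(1))\,(1-q^{x_0})\,W_N\cdot\lambda m\,e^{1-\lambda m}.$$
The last factor is at most 1, and tends to 1 only if $\lambda m\to1$. This proves all the claims. ∎

### 3.3 The price of batching

Since $q^Y\ge q^N$, Property 2 gives $V\le CN^2e^{\theta N}$ even if the policy is updated after every pull. Theorem 3 shows that a bounded number of waves reaches this exponent. Batching therefore costs a factor $e^{(\theta-\Lambda)N+o(N)}$.

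**Theorem 3 (Number of updates).**

(i) For every instance, $\Lambda_B=\theta$ for all sufficiently large $B$.

(ii) Suppose $K=2$, $g_1<1<g_2$ and $r_1>0>r_2$. Let $\alpha=-r_2/(r_1-r_2)$ be the break-even share of Arm 1, and set
$$U=(1-\alpha)(g_2-1),\qquad\Delta=U-\alpha(1-g_1),\qquad\omega=\frac{\theta g_1-c_1}{\theta-c_1}.$$
Then $\Delta>0$, $\omega\in[0,1)$, and, with $\omega^0=1$,
$$\Lambda_B=\theta\left(1-\frac{(U\omega^{B-1}-\Delta)^+}{1-\omega^B}\right).$$

For $\omega>0$, exactly $1+\lceil\ln(U/\Delta)/\ln(1/\omega)\rceil$ waves are needed to reach $\theta$. Here $\Delta$ is the horizontal distance from the critical point $(1,0)$ to the segment joining the two arms in the growth–reward plane. It is a version of the *decidability* of Laroche et al.

## 4 Bandit algorithm

We now suppose that the arms are unknown and that $B=1$. The crowd lives for an exponentially long time, but generically a polynomial number of samples is enough.

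**Algorithm 1 (Fill, test, commit).** Input: $N$ and a sample size $M$.

1. Split the first batch evenly. Let $\hat k$ be the arm with the largest empirical growth.
2. While the crowd is not full, give $\hat k$ to everybody. When it is full, give each arm to one test subject and $\hat k$ to the others. Continue until each arm has $M$ test outcomes.
3. Build the PMDP of the empirical test distributions, and follow an optimal stationary policy for it forever. If that model violates A1(ii), follow any policy.

**Theorem 4 (Learning the value).** Suppose $x_0\to\infty$. With $M=\lceil e^{N^{2/3}}\rceil$, Algorithm 1 has expected total reward $(1-o(1))V^*(x_0)$ on every instance satisfying Assumption 1. In Cases (c1)–(c3), $M=N^{11}$ suffices.

The proof controls relative errors in transition probabilities. This idea comes from the perturbation theory of Markov chains (O'Cinneide, 1993), and related ideas appear in horizon-free reinforcement learning (Li et al., 2021).

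## 5 Numerical analysis

The numbers below are evaluations of the theorems, not simulations.

In Example 1, $q=1/2$ and $c=(\ln\frac43,\ln2)$, and we are in Case (c2). A full batch with mean reward $m\in3\mathbb Z$ has $e^{n\cdot c}=(16/3)^{N/3}(2/3)^{m/3}$. The maximum of $m(2/3)^{m/3}$ is $8/3$, attained at $m=6$ and $m=9$. Also $U=2/9$, $\Delta=1/9$ and $\omega\approx0.430$, so $\Lambda_2=\ln2$.

The next instance is in Case (c3). Each growth is either zero or the listed value.

| Arm | Nonzero growth | Probability | $g_k$ | $r_k$ | $c_k$ | $a_k$ |
|---|---|---|---|---|---|---|
| 1 | 2 | 1/3 | 2/3 | 1 | 0.288 | 4/7 |
| 2 | 2 | 2/3 | 4/3 | −2 | 0.693 | 1/7 |
| 3 | 12 | 1/8 | 3/2 | −1 | 0.133 | 2/7 |

Here $\Lambda\approx0.3016$ and $\kappa\approx0.926$. The optimal margin tends to about $2.65$, and the policy aims about $1.78\sqrt N$ below the capacity. Arm 2 is worse than Arm 3 in both mean growth and mean reward, and the ROeMDP never uses it. Yet every asymptotically optimal policy gives it one seventh of the pulls.

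## 6 Conclusion

Without a discount, a sustainable crowd has a finite value, whose exponent is the largest safety compatible with breaking even and keeping the crowd full. We determined this value asymptotically in the generic cases, computed the price of batching, and showed that the value can be learnt.

**Perspectives.** Outside Cases (c1)–(c3), and for $B\ge2$, we have determined only the exponent. Theorem 4 requires a growing initial crowd, and we have not optimized its sample size.

## A Broader impact

An undiscounted objective gives full weight to exponentially distant rewards. Our policies describe the limit of a fully patient operator, and should not be read as advice for short horizons. They also give different arms to identical subjects, which may be unacceptable in some services.

## B Proofs

**Proof of Property 1.** The sum of $\varphi(Y)-\varphi(X)$ over the batches telescopes, and the crowd ends at 0. ∎

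**Proof of Property 2.** We have $\langle q^{Z_j}-q^{Z_{j-1}}\rangle=\langle h_j\rangle\ge0$. Hence $\langle e^{-\ell_j}\rangle=\langle q^{Z_j}\rangle\le\langle q^Y\rangle$. Property 1 gives $\langle h\rangle=\langle q^Y-q^X\rangle=e^{-L}$. It remains to prove $\langle q^X\rangle\le CN/\tau$.

Let $\varphi(x)=xq^x$, and let $\beta<1$ be the largest $f_k'(q)$ among safe arms. We claim that, given the start of wave $j$,
$$\mathbb E\varphi(Z_j)\le\varphi(Z_{j-1})-(1-\beta)|n^j|q^{Z_{j-1}}+CNh_j.$$
If the wave uses only safe arms, the left side equals
$$q^{Z_{j-1}}\Big(Z_{j-1}-|n^j|+\sum_kn_k^jf_k'(q)\Big),$$
and the claim follows. Otherwise $n^j\cdot(\theta-c)\ge1/C$, so $e^{-\ell_j}\le Ch_j$. Then $\mathbb E\varphi(Z_j)\le GNe^{-\ell_j}\le CNh_j$. The first two terms on the right have a nonnegative sum because $|n^j|\le Z_{j-1}$.

Next, $\varphi(Y)-\varphi(S)\le N(q^Y-q^S)$, and the first non-empty wave starts from $X$. Summing over the waves and using Property 1 gives
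$$(1-\beta)\langle q^X\rangle\le\varphi(x_0)/\tau+CN\langle h\rangle\le CN/\tau.\qquad∎$$

**Proof of Property 3.** Put $y^j=\langle n^j\rangle$. Then $|\bar y|\le N$, $\bar y\cdot r=m$, and
$$\bar y\cdot(g-1)=\langle S-X\rangle\ge-x_0/\tau\ge-1.$$
By Jensen's inequality and Property 2, $\mathcal L_j(y)=\langle\ell_j\rangle\ge\ln(\tau/(CN))$. Now apply (2). ∎

**Lemma 1 (Returns).** Let $H$ be an interval ending at $N$. Suppose one fixed arm $k$ is given to everybody when $X\notin H$. Then each stay in $[N]\setminus H$ has expected length at most $CN^2$. If also $\tau\ge N^4$, and each batch in $H$ leaves $H$ with conditional probability at most $N^{-4}$, then $\langle\mathbf 1_{X\notin H}\rangle\le CN^{-2}$.

*Proof.* If $g_k<1$, then $\mathbb E[S-X\mid X]\le-(1-g_k)$. If $g_k\ge1$, then $\mathbb E[S^2-X^2\mid X]\ge v_k>0$. During a stay, $Y=S$ except possibly at the last step, and always $S\le GN$. Optional stopping gives the first claim. The second follows because the expected number of stays is at most $1+N^{-4}\tau$. ∎

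**Proof of Theorem 1.** Property 3 and $m\le CN$ give $V\le CN^2e^{\Lambda_BN}$.

For the lower bound, take an optimizer $y$ in Definition 3. Let $D=2G\sqrt{N\ln N}$ and $\eta=C_0D/N$. Round the vectors $N((1-\eta)y^j+\eta a^\circ/B)$ to waves $n^j$ of total size $N$. For a large enough constant $C_0$, their sum satisfies $n\cdot g\ge N+BD$ and $n\cdot r\to\infty$.

When the crowd is not full, use a safe arm. When it is full, serve these waves in order. If the growth of a wave falls more than $D$ below its mean, give a safe arm to all remaining subjects of that batch.

Every planned wave that is served has $\ell_j\ge\Lambda_BN-CD$. Thus $h\le(B+1)e^{-\Lambda_BN+CD}$ in every batch, and Property 2 gives $\ln\tau\ge\Lambda_BN-CD$.

By Hoeffding's inequality, a full batch has a deviating wave with probability at most $BN^{-8}$. Otherwise, the next crowd is full. Lemma 1 with $H=\{N\}$ now gives $m\ge1$ for large $N$, so $V\ge\tau$. ∎

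**Lemma 2 (Small crowds are rare).** Let $B=1$ and $\ln\tau\ge\Lambda N-o(N)$. For sufficiently small fixed $\epsilon>0$ and large $N$,
$$\langle\mathbf 1\{\theta S\le(\Lambda+\epsilon)N\}\rangle\le e^{-\epsilon N}.$$
Suppose also that $\Lambda<\theta$ and $m\ge-1$. With $E=\{\theta X>(\Lambda+\epsilon)N\}$ and $u=n\cdot c-L$, we have
$$\langle\mathbf 1_{E^c}\rangle\le e^{-\epsilon N},\qquad\langle e^{-u}\mathbf 1_E\rangle\le1+o(1),\qquad\langle u\rangle\ge\langle(|u|-1)^+\rangle-o(1).$$

*Proof.* Each growth is either identically zero or non-constant. By strict Jensen, there is $\nu\in(1/2,1)$ with $f_k(\sqrt q)\le f_k(q)^\nu$ for all $k$. Concavity and Property 2 give
$$\langle q^{S/2}\rangle\le\langle e^{-\nu n\cdot c}\rangle\le(CN/\tau)^\nu.$$
Markov's inequality proves the first claim whenever $3\epsilon<(2\nu-1)\Lambda$.

Now take also $\epsilon<\theta-\Lambda$, so that the first claim holds with $Y$ in place of $S$. Property 1, applied to the indicator of $\{\theta x\le(\Lambda+\epsilon)N\}$, transfers it to $X$.

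By Property 3, $e^L\le CNe^{\Lambda N}$. On $E$, we therefore have
$$e^{-u}\le e^Lh+e^Lq^X\le e^Lh+o(1).$$
Since $h\ge0$ and $\langle e^Lh\rangle=1$, the bound on $\langle e^{-u}\mathbf 1_E\rangle$ follows.

Finally, average over $E$ the inequality $u\ge1-e^{-u}+(|u|-1)^+$, which holds for all real $u$. The complement contributes $o(1)$ because $|u|\le CN$. ∎

**Lemma 3 (Edgeworth expansion of the loss).** In the notation of Section 3.2, uniformly over $n$ with $\sigma_n>0$,
$$J(n)=\sigma_nF(t_n)+w\,\frac{n\cdot\chi}{6\sigma_n^2}\,t_n\phi(t_n)+O(1/\sigma_n).$$
The last two terms are uniformly bounded.

*Proof.* Boundedness holds because $|\chi_k|\le Gv_k$ and positive values of $\sigma_n$ are bounded away from 0.

Write $J(n)=\frac w2\mathbb E|S-N|+\frac{\Lambda-\mu}2(N-n\cdot g)$. Replace the law of $(S-n\cdot g)/\sigma_n$ by the signed density
$$\phi(y)\Big(1+\frac{n\cdot\chi}{6\sigma_n^3}(y^3-3y)\Big).$$
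This produces the two stated main terms, since $\int|y-t|(y^3-3y)\phi(y)\,dy=2t\phi(t)$.

Let $\psi$ be the characteristic function of $S-n\cdot g$. By the identity $|x|=\frac2\pi\int_0^\infty(1-\cos sx)s^{-2}ds$, the error of this replacement is at most
$$C\int_0^\infty\Big|\psi(s)-e^{-\sigma_n^2s^2/2}\Big(1+\frac{n\cdot\chi}6(is)^3\Big)\Big|\frac{ds}{s^2}.$$
On a small fixed interval $[0,s_0]$,
$$\ln\psi(s)=-\sigma_n^2s^2/2+(n\cdot\chi)(is)^3/6+O(\sigma_n^2s^4).$$
The integrand there is at most $C(\sigma_n^2s^2+\sigma_n^4s^4)e^{-\sigma_n^2s^2/4}$, whose integral is $O(1/\sigma_n)$.

For $s\ge s_0$, note that some non-constant arm is pulled at least $\sigma_n^2/C$ times. Its growth has atoms at 0 and at some $l\in[G]$, so $|\psi(s)|\le\exp(-\sigma_n^2\sin^2(ls/2)/C)$. This bound integrates to $O(1/\sigma_n)$ over each period, and the weights $s^{-2}$ are summable over periods. The Gaussian term also contributes $O(1/\sigma_n)$. ∎

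**Proof of Theorem 2, Case (c1).** Always playing the best safe arm gives $h\le q^N$, so $e^L\ge q^{-N}$. Hoeffding's inequality and Lemma 1 give $m\sim r_{\rm safe}N$. This proves the lower bound.

An optimal policy therefore has $\tau\ge q^{-N}/C$. Lemma 2, with $\Lambda=\theta$, gives
$$e^{-L}\ge\langle q^Y-q^S\rangle\ge(1-o(1))q^N.$$
By Jensen's inequality and Property 2,
$$\langle n\cdot(\theta-c)\rangle\le\theta N-\ln(\tau/(CN))=O(\ln N).$$
So unsafe arms receive $O(\ln N)$ pulls per batch on average, and $m\le r_{\rm safe}N+O(\ln N)$. Conclude with (3). ∎

**Proof of Theorem 2, Case (c2).** For $|n|=N$, equation (1) gives
$$(n\cdot r)e^{n\cdot c}=e^{\Lambda N}(n\cdot r)e^{-\lambda n\cdot r-n\cdot d}.$$
Some integer vector on the two arms has $1\le n\cdot r\le C$. Hence $W_N=\Theta(e^{\Lambda N})$, and a maximizer has $1/C\le n\cdot r\le C$ and $n\cdot d\le C$. In particular, it equals $Na+O(1)$.

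Play this maximizer at a full crowd, and a safe arm otherwise. Then $h\le(1+o(1))e^{-n\cdot c}$. Since $a\cdot g>1$, Hoeffding's inequality and Lemma 1 give $m\sim n\cdot r$. This proves the lower bound.

Conversely, $n\cdot r\le W_Ne^{-n\cdot c}$ whenever $|n|\le N$, as one sees by padding $n$ with an arm of positive reward. For policies with $V\sim V^*$, Lemma 2 gives
$$me^L\le W_N\langle e^{-u}\mathbf 1_E\rangle+CNe^{L-\epsilon N}\le(1+o(1))W_N.$$
It also gives $L\le\langle n\cdot c\rangle+o(1)\le\Lambda N-\lambda m+o(1)$. Thus $me^{-\lambda m}\ge1/C$, and $m$ is bounded. ∎

**Proof of Theorem 3.** (i) Give a safe arm $k$ to a fraction $\eta>0$ of the crowd in the first wave. Split $(1-\eta)a^\circ$ equally among the other waves. For small $\eta$, this plan is feasible. We have $\mathcal L_1=\theta$, and for $j\ge2$,
$$\mathcal L_j\ge\theta\big(1+\eta(g_k-1)\big)-\frac\theta{B-1},$$
which is at least $\theta$ for large $B$.

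(ii) Arm 2 is the only safe arm. Jensen's inequality gives $c_1\le\theta g_1$, so $\omega\in[0,1)$, and A1(iii) gives $\Delta>0$.

Moving all pulls of Arm 2 into the first wave decreases no $\mathcal L_j$. Neither does replacing a pull of Arm 1 by a first-wave pull of Arm 2. We may therefore assume that Arm 2 has share $1-\alpha$, all in the first wave, and that the shares $p_j$ of Arm 1 sum to $\alpha$.

For $D\ge0$, put
$$P_j=D+\theta U-\theta(1-g_1)\sum_{i\le j}p_i.$$
Such plans correspond to the nonincreasing sequences from $P_0=D+\theta U$ to $P_B=D+\theta\Delta$. Since $1-\omega=\theta(1-g_1)/(\theta-c_1)$, the conditions $\mathcal L_j\ge\theta-D$ become
$$P_1\ge\theta U+\omega D,\qquad P_j\ge\omega P_{j-1}\quad(j\ge2).$$
They imply $D+\theta\Delta\ge\omega^{B-1}(\theta U+\omega D)$. Conversely, under this inequality they are satisfied by
$$P_j=\max\{D+\theta\Delta,\ \omega^{j-1}(\theta U+\omega D)\}.$$
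The smallest admissible $D\ge0$ gives the formula. ∎

**Proof of Theorem 4.** Under A1(ii), the PMDP is finite and every policy is absorbed. Some deterministic stationary policy $\pi^*$ is therefore optimal from all states.

From every initial state, all policies with $m\ge-1$ satisfy $\tau\le\Gamma_NV^*$, where $\Gamma_N=e^{C\sqrt{N\ln N}}$. This follows from Property 3 and Theorem 1. In Cases (c1)–(c3), Property 3, Theorem 2 and (11) allow $\Gamma_N=CN$.

*Estimation.* Draw the test outcomes in advance, and let $\zeta=N/\sqrt M$. By Hoeffding's inequality, outside an event of probability $Ce^{-N^2/C}$, all empirical mean rewards and growth probabilities are within $\zeta$ of the truth. Every policy has $|V|\le CNp^{-N}$, so the exceptional event contributes $o(1)$ to the reward of Step 3.

Outside this event, the empirical growth probabilities have relative error at most $C\zeta$, and zero probabilities remain zero. Each transition probability is a sum of products of at most $N$ growth probabilities. It is therefore estimated within a factor $e^{\pm CN\zeta}$.

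We use the Green tree formula (Pitman and Tang, 2018, Theorem 1.2 and equation (1.7)). Consider a chain with $N$ transient states and one absorbing state. The formula expresses each expected number of visits as a ratio of two homogeneous polynomials in the transition probabilities, with nonnegative coefficients and degrees $N-1$ and $N$.

Expected numbers of visits are thus estimated within a factor $e^{\pm CN^2\zeta}$. For every stationary policy $\pi$ and every initial state,
$$|\widehat V^\pi-V^\pi|\le\varepsilon_N\tau^\pi,\qquad\varepsilon_N=CN^3\zeta.$$
Both choices of $M$ give $\varepsilon_N\Gamma_N\to0$. The empirical optimizer $\hat\pi$ satisfies
$$\widehat V^{\hat\pi}\ge\widehat V^{\pi^*}\ge(1-\varepsilon_N\Gamma_N)V^*\ge0.$$
Its true margin is therefore at least $-\varepsilon_N\ge-1$. It follows that $V^{\hat\pi}\ge(1-2\varepsilon_N\Gamma_N)V^*\ge0$ from every state.

*Survival during exploration.* Since $x_0\to\infty$, with probability $1-o(1)$ the arm $\hat k$ has $g_{\hat k}>1$, and the second crowd $X_1$ tends to infinity in probability. The crowd then reaches $N$ with probability at least $1-q_{\hat k}^{X_1}$. It stays full throughout the $M$ test batches with probability at least $1-Me^{-N/C}$. Step 3 therefore starts from $N$ with probability $1-o(1)$.

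By Lemma 1, whatever $\hat k$ is, Steps 1 and 2 have expected cost at most $CN^3M=o(V^*)$. The algorithm thus earns at least $(1-o(1))V^*(N)$.

Finally, $V^*(N)\ge V^*(x_0)$. As in Property 4 of Laroche et al., one can run an optimal policy on a subcrowd and give an arm of positive reward to all the extra subjects. ∎
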